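# Worst-Case Error and Synchronization Interval Selection for Latency-Constrained Geo-Decentralized Federated Learning With Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** In geo-decentralized federated learning (FL), edge servers alternate $\tau$ local gradient steps with one round of neighbor averaging until a time window closes. Chen et al. bounded the resulting loss by an expression that grows exponentially with $\tau$. This paper determines the worst-case error for convex $\beta$-smooth losses with exact gradients and uniformly bounded gradient divergence. Take any symmetric stochastic synchronization matrix, any $\tau$, and any learning rate $\gamma$ with $4/T\le\beta\gamma\le1$. The excess loss, averaged over the servers and the $T$ iterations, is $O(R^2/(\gamma T)+\Theta)$, where $R$ is the initial distance to a minimizer and $\Theta$ is an explicit drift cost. A lower bound on the same matrix matches this up to a universal constant when the servers share one divergence bound, and up to a logarithm otherwise. If the smallest eigenvalue is bounded away from $-1$, the final models obey the same bound plus a topology-free term. Two design results follow for a shared divergence bound, a tuned constant learning rate, and windows that are not too short. On every network, one of two explicit intervals is order-optimal among constant intervals for the average error. On vertex-transitive networks with second eigenvalue at least $1/2$, adaptive intervals cannot improve that order.

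**INDEX TERMS** Federated learning, decentralized optimization, synchronization interval, latency constraint, lower bounds.

## I. INTRODUCTION

Geo-decentralized FL trains a model over a network of edge servers that exchange parameters only with their neighbors. Under a deadline, each exchange takes time away from local training, while long stretches of local training let the models drift apart. The synchronization interval $\tau$ controls this trade-off.

Chen et al. [1] posed the problem of choosing $\tau$ for a given time window. Their main result [1, Theorem 2] bounds the excess loss of the best network-averaged model for convex, smooth and Lipschitz losses, and their controller minimizes that bound. The bound contains the factor $(1+\gamma\beta)^\tau$, a distance that depends on the trajectory, and a consistency term whose estimate is proportional to the number of servers.

Sharper guarantees follow from the general theory of decentralized stochastic gradient descent (SGD) [2], [3]. These require $\beta\gamma\tau$ to be at most of the order of the spectral gap, so a longer interval must be offset by a smaller learning rate. Moreover, an upper bound alone cannot certify that an interval is a good choice.

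We study the training procedure of [1] under its convexity, smoothness and gradient divergence assumptions. As in the analysis of [1], gradients are exact. The Lipschitz assumption is not needed. The contributions are as follows.

- **Worst-case error on each network.** For $4/T\le\beta\gamma\le1$, we bound the average excess loss of the servers' own models by $O(R^2/(\gamma T)+\Theta)$, with no condition on the spectral gap (Theorem 2). On every symmetric stochastic matrix, this is tight up to a constant for equal divergence bounds, and up to a logarithm otherwise (Theorem 4).
- **Error at the deadline.** If the smallest eigenvalue is bounded away from $-1$, the final models satisfy the same bound with one additional term. That term carries a squared logarithm but does not depend on the topology (Theorem 3).
- **Interval selection.** Assume equal divergence bounds, a tuned constant learning rate, and a window that is not too short. Then $\tau=1$ or the rounded ratio of communication time to computation time is order-optimal among constant intervals for the average error (Corollary 2). On vertex-transitive networks with second eigenvalue at least $1/2$, no adaptive interval rule has a better order (Theorem 5).

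Section II reviews earlier work and Section III gives the model. Section IV states the convergence results, Section V applies them to interval selection, and Section VI evaluates them on specific networks. Section VII concludes. The longer proofs are in the Appendix.

## II. RELATED WORK

We quote earlier bounds for exact gradients. Here $K=T/\tau$ is the number of synchronizations, $\zeta$ is a root-mean-square bound on the gradient divergence, and $\alpha$ is the second largest eigenvalue modulus of the synchronization matrix.

### A. TRADITIONAL FEDERATED LEARNING

Wang et al. [4] selected the interval under a resource budget by comparing local training with a centralized trajectory, and [1] extends their argument to networks. With a parameter server, Woodworth et al. [5] proved the rate $\beta R^2/T+(\beta\zeta^2R^4)^{1/3}K^{-2/3}$. Patel et al. [6] recently added the rate $\beta R^2/T+\zeta R/\sqrt K$. Lower bounds appear in [5]–[7]. These results assume that each synchronization computes the exact average.

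### B. GEO-DECENTRALIZED FEDERATED LEARNING

Koloskova et al. [2] gave the standard bound for decentralized SGD with local steps. Takezawa et al. [3] improved its noise term for $\tau=1$ and left its deterministic terms unchanged. Both works bound the divergence only at the optimum, which is a weaker assumption than that of [1]. Our comparison with them concerns the problem class of [1].

Several works relate heterogeneity to the topology more finely than the spectral gap does [8]–[10]. For strongly convex losses, Vogels et al. [10] and Versini et al. [11] describe how heterogeneity displaces the fixed point. Larsson and Michelusi [12] note that an eigenvalue $-1$ does not prevent convergence when the gradient step precedes the averaging. We are not aware of an earlier two-sided bound for general convex losses that covers each matrix and each interval.

**TABLE 1.** Bounds with a tuned learning rate, up to constants. Here $p=1-\lambda_2$, where $\lambda_2$ is the second largest eigenvalue, and $\tilde p=1-\alpha^2\le2p$.

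| Article | Network | Excess loss |
|---|---|---|
| [5], [6] | Exact averaging | $\frac{\beta R^2}{T}+\min\left\{\frac{\zeta R}{\sqrt K},\frac{(\beta\zeta^2R^4)^{1/3}}{K^{2/3}}\right\}$ |
| [2]; also [3] for $\tau=1$, with a factor $\alpha^{2/3}$ on the second term | $\alpha<1$ | $\frac{\beta R^2}{\tilde pK}+\frac{(\beta\zeta^2R^4)^{1/3}}{(\tilde pK)^{2/3}}$ |
| Corollary 1, a simplified form of Theorem 2 | Any symmetric stochastic matrix | $\frac{\beta R^2}{T}+\min\left\{\frac{\zeta R}{\sqrt{1+pK}},\frac{(\beta\zeta^2R^4)^{1/3}}{(1+pK)^{2/3}}\right\}$ |

Our proofs borrow several ideas. Treating neighbor averaging as a quadratic penalty follows Yuan et al. [13], and subtracting a steady displacement is in the spirit of [10], [11]. The passage from average to final error adapts the suffix argument of Shamir and Zhang [14]. The map $z\mapsto zz^{\mathsf T}/|z|$, which we use to handle negative eigenvalues, is a known embedding from phase retrieval and invariant theory [15], [16].

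## III. SYSTEM MODEL AND PROBLEM STATEMENT

### A. GEO-DECENTRALIZED FEDERATED LEARNING MODEL

There are $N\ge2$ servers with losses $F_i:\mathbb R^d\to\mathbb R$. The global loss $F=\frac1N\sum_iF_i$ has a minimizer $w^*$. The synchronization matrix $A=[a_{ij}]$ is symmetric and nonnegative, with unit row sums. Its eigenvalues are $1=\lambda_1\ge\dots\ge\lambda_N\ge-1$, and $p=1-\lambda_2$.

We write $|\cdot|$ for the Euclidean norm. For stacked vectors $x=(x_1,\dots,x_N)$, we set $\langle x,y\rangle=\frac1N\sum_ix_i\cdot y_i$, $\|x\|^2=\langle x,x\rangle$ and $(Ax)_i=\sum_ja_{ij}x_j$. The models evolve by

$$
\tilde w_i(t+1)=w_i(t)-\gamma\nabla F_i(w_i(t)),\qquad
w(t+1)=\begin{cases}A\tilde w(t+1),&\tau\mid t+1,\\ \tilde w(t+1),&\text{otherwise.}\end{cases}\tag{1}
$$

A *round* consists of $\tau$ local steps and one synchronization. The initial models may differ, subject to $\frac1N\sum_i|w_i(0)-w^*|^2\le R^2$.

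### B. SYNCHRONIZATION MODEL WITH TIME WINDOW CONSTRAINT

A local step takes time $L>0$ and a synchronization takes time $Y>0$. A window of length $Z$ allows

$$
K=\left\lfloor\frac{Z}{\tau L+Y}\right\rfloor\ \text{rounds and}\quad T=\tau K\ \text{steps}.\tag{2}
$$

We abbreviate $\eta=\gamma\tau$, $\sigma=\gamma T$ and $\ell=\log_2(2K)$. The symbols $\lesssim$, $\gtrsim$ and $C$ involve only universal constants unless stated otherwise.

### C. PROBLEM FORMULATION

We evaluate the global loss at the models that the servers hold:

$$
\Delta(x)=\frac1N\sum_iF(x_i)-F(w^*),\qquad \mathrm{Err}=\frac1T\sum_{t=0}^{T-1}\Delta(w(t)).\tag{3}
$$

For convex losses, $\Delta(w(t))$ dominates the excess loss of the network average $\bar w(t)$ studied in [1]. Likewise, $\mathrm{Err}$ dominates $\Delta$ at the time-averaged local models, which need no extra communication. The problem is to choose $\tau$ and $\gamma$, subject to (2), so as to minimize the worst case of $\mathrm{Err}$ or of the deadline error $\Delta(w(T))$.

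## IV. CONVERGENCE ANALYSIS

In this section, $\tau$ and $K$ are arbitrary positive integers.

### A. ASSUMPTIONS AND METRICS

**Assumption 1.** Each $F_i$ is convex, and $\nabla F_i$ is $\beta$-Lipschitz.

**Assumption 2.** For all $x$ and $i$, $|\nabla F_i(x)-\nabla F(x)|\le\varphi_i$.

These differences sum to zero, so we may and do assume $\varphi_i\le\sum_{j\ne i}\varphi_j$. Put $\zeta^2=\frac1N\sum_i\varphi_i^2$. A learning rate is *admissible* if

$$
4/T\le\beta\gamma\le1.\tag{4}
$$

Below this range, $R^2/(\gamma T)$ is already at least half of the trivial initial bound $\beta R^2/2$.

**Definition 1 (Drift cost).** Let $\mathcal G$ be the set of stacked vectors $g$, in any dimension, with $\sum_ig_i=0$ and $|g_i|\le\varphi_i$. Let $g_\lambda$ be the projection of $g$ onto the $\lambda$-eigenspace of $A$. Define

$$
s_\lambda=\frac{\gamma\tau}{1-\lambda+1/K},\qquad h(s)=\min\{s,\beta s^2\},\qquad
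\omega_\lambda=\begin{cases}\lambda^2,&\tau=1,\\1,&\tau\ge2,\end{cases}
$$

$$
\Theta=\max_{g\in\mathcal G}\sum_\lambda\omega_\lambda h(s_\lambda)\|g_\lambda\|^2,\qquad B=\frac{R^2}{\gamma T}+\Theta.\tag{5}
$$

The objective and the constraints are linear in the Gram matrix of $g$. Hence $\Theta$ is the value of an $N\times N$ semidefinite program.

We call $A$ *vertex-transitive* if the permutations preserving it act transitively on the servers.

**Lemma 1.** We have

$$
\Theta\le\zeta^2h\!\left(\frac{\gamma\tau}{p+1/K}\right),\qquad\text{and}\qquad \zeta^2h(\eta)\le9\Theta\ \text{ if }\tau\ge2.\tag{6}
$$

If $A$ is vertex-transitive, there are unit vectors $e_i$ with $\sum_ie_i=0$ and $Ae=\lambda_2e$. In that case the first bound is an equality for equal $\varphi_i$ and $\tau\ge2$.

*Proof:* Every $g\in\mathcal G$ is orthogonal to the constant vectors and has $\|g\|\le\zeta$. This gives the first bound. The $\varphi_i$ are the side lengths of a possibly degenerate closed polygon, so some $g\in\mathcal G$ has $\|g\|=\zeta$. Since $s_\lambda\ge\eta/3$, the second bound follows.

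In the transitive case, consider the projector onto the $\lambda_2$-eigenvectors orthogonal to the constants. It commutes with the symmetries of $A$, so its diagonal is constant. Take its normalized rows as the $e_i$, and take $g_i=\varphi_ie_i$. ∎

### B. CONVERGENCE ANALYSIS

All results below assume Assumptions 1 and 2. Theorems 1–4 also assume (4). Define

$$
D_i(z)=F_i(z)-F_i(w^*)-\nabla F_i(w^*)\cdot(z-w^*),\qquad D(x)=\frac1N\sum_iD_i(x_i),
$$

$$
\mathcal E(x,y)=\frac1N\sum_{i,j}a_{ij}|x_i-y_j|^2.
$$

Local training controls $D$, and synchronization controls the disagreement $\mathcal E$ across links. The analysis has three steps.

*Step 1:* Bound the global loss by these two quantities (Theorem 1).

*Step 2:* Apply this bound to states one round apart, and sum over the window (Theorem 2).

*Step 3:* Pass from the average over the window to the final round (Theorem 3).

**Theorem 1.** For all stacked vectors $x$ and $y$,

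$$
\Delta(x)+\Delta(y)\lesssim D(x)+D(y)+\Theta+\frac{\mathcal E(x,y)}{\gamma\tau}+\frac{\|x-w^*\|^2+\|y-w^*\|^2}{\gamma T}.\tag{7}
$$

*Proof:* See Appendix A. ∎

**Theorem 2.** For every $A$, $\tau$ and $K$,

$$
\mathrm{Err}\lesssim\frac{R^2}{\gamma T}+\Theta.\tag{8}
$$

The same bound holds for $\min_{0\le k\le K}\Delta(w(k\tau))$, and hence for $\min_{0\le k\le K}F(\bar w(k\tau))-F(w^*)$.

*Proof:* See Appendix B. ∎

**Theorem 3.** Suppose $\lambda_N\ge-1+\nu$ with $0<\nu\le1$. There is a constant $C_\nu$, depending only on $\nu$, such that

$$
\Delta(w(T))\le C_\nu\left(\frac{R^2}{\gamma T}+\Theta+\gamma\tau\zeta^2\ell^2\right).\tag{9}
$$

The last term can be omitted if $\beta\gamma\tau\ell^2\le1$.

*Proof:* See Appendix C. ∎

### C. ANALYSIS OF CONVERGENCE BOUND

The next theorem shows that (8) is sharp on each individual network.

**Theorem 4.** For every $A$, $\beta$, $(\varphi_i)$, $R$, $\tau$, $K$ and admissible $\gamma$, there are losses satisfying Assumptions 1 and 2, and a common initial model, for which

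$$
\mathrm{Err}\gtrsim\frac{R^2}{\gamma T}+\frac{\Theta}{\ell}.\tag{10}
$$

If all $\varphi_i$ are equal, the divisor $\ell$ can be removed. The losses can be chosen Lipschitz with constant $2\max_i\varphi_i+R/(\gamma T)$.

*Proof:* See Appendix D. ∎

For comparison with Table 1, define

$$
\varepsilon(T,K)=\frac{\beta R^2}{T}+\min\left\{\frac{\zeta R}{\sqrt{1+pK}},\ \frac{(\beta\zeta^2R^4)^{1/3}}{(1+pK)^{2/3}}\right\}.\tag{11}
$$

**Corollary 1.** Let $R,\zeta>0$ and $\varepsilon(T,K)\le\beta R^2/4$. Put $Q=1+pK$ and

$$
\gamma=\min\left\{\frac1\beta,\frac{\max\{\sigma_1,\sigma_2\}}T\right\},\qquad \sigma_1=\frac{R\sqrt Q}{\zeta},\qquad \sigma_2=\left(\frac{R^2Q^2}{\beta\zeta^2}\right)^{1/3}.\tag{12}
$$

Then the errors in Theorem 2 are $\lesssim\varepsilon(T,K)$. So is $\Delta(w(T))$, provided that

$$
\lambda_N\ge-\tfrac12\quad\text{and}\quad\min\{p+1/K,\ \beta\gamma\tau\}\le\ell^{-2}.\tag{13}
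$$

*Proof:* We have $R^2/\sigma\le\varepsilon(T,K)\le\beta R^2/4$, so $\gamma$ is admissible. Since $\sigma\le\sigma_1$ or $\sigma\le\sigma_2$, Lemma 1 gives $\Theta\le\zeta^2h(\sigma/Q)\le R^2/\sigma$. Now apply Theorem 2.

Under (13), the last term of (9) is needed only if $\beta\eta\ell^2>1$. In that case $\sigma/Q\ge\eta\ell^2>1/\beta$, so the term is at most $\zeta^2h(\sigma/Q)$. ∎

*1) Relationship to the interval.* For fixed $\gamma$, the first bound in (6) is at most $\zeta^2\gamma\tau/p$. This replaces the exponential growth in [1] by linear growth. If the losses are $\rho$-Lipschitz, as in [1], one may take $\varphi_i\le2\rho$, so that $\zeta^2\le\frac{2\rho}N\sum_i\varphi_i$.

*2) Relationship to the topology.* The first term of (11) is smaller than that of [2] by the factor $\tilde p/\tau$. Eigenvalues near $-1$ incur no penalty in Theorem 2. In addition, $\Theta$ can be smaller than its spectral estimate (6) by a factor of order $N$, as Section VI shows.

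*3) Relationship to communication resources.* Let $p>0$ and consider a target error $\epsilon\ge\zeta^2/\beta$. The bound of [2] asks for order $\beta R^2/(\tilde p\epsilon)$ synchronizations, however long the interval. With sufficiently long intervals, (11) asks for order $1+\zeta^2R^2/(p\epsilon^2)$, independently of $\beta$.

## V. DESIGN OF THE SYNCHRONIZATION INTERVAL FOR LATENCY-CONSTRAINED GEO-DECENTRALIZED FL

We now impose (2) and assume $Z\ge8(L+Y)$. Consider the interval $\tau^\circ=\lceil Y/L\rceil$, which balances computation time and communication time. Since $\tau^\circ L+Y\le2\min\{L+Y,\tau^\circ L\}$, its round and step counts satisfy

$$
K^\circ\ge\frac{Z}{4(L+Y)},\qquad T^\circ\ge\frac{Z}{4L},\qquad T^\circ\ge K^\circ\ge4.\tag{14}
$$

### A. CONSTANT INTERVALS

**Corollary 2.** Suppose all $\varphi_i$ are equal. For every $A$, the smallest worst-case $\mathrm{Err}$ over admissible pairs $(\gamma,\tau)$ is attained, up to a universal constant, with $\tau\in\{1,\tau^\circ\}$.

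*Proof:* By Theorems 2 and 4, it suffices to compare values of $B$. Take an admissible pair with $\tau\ge2$. By (14), $T\le4T^\circ$ and $K\le4K^\circ$.

Choose $\gamma^\circ$ so that $\gamma^\circ T^\circ=\min\{\sigma,T^\circ/\beta\}$. This rate is admissible, and $\gamma^\circ T^\circ\in[\sigma/4,\sigma]$. Each $s_\lambda=\sigma/(1+K(1-\lambda))$ grows by a factor of at most $4$, and $\omega_\lambda$ does not grow. Hence $B$ grows by a factor of at most $16$. ∎

Thus the topology and the heterogeneity determine the right product $\gamma\tau$, and this product can be set through the learning rate. If $\gamma$ is prescribed and the $\varphi_i$ are equal, minimizing $B$ over the intervals satisfying (4) is order-optimal among them, again by Theorems 2 and 4.

### B. ADAPTIVE INTERVALS

The controller of [1] recomputes the interval after every synchronization. The next theorem covers all such rules. Put $\varepsilon_Z=\varepsilon\big(Z/L,\ Z/(L+Y)\big)$.

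**Theorem 5.** Let $A$ be vertex-transitive with $\lambda_2\ge1/2$, let all $\varphi_i$ equal $\zeta>0$, and let $R>0$. There is a single instance satisfying Assumptions 1 and 2 with the following property. For every constant learning rate $0<\gamma\le1/\beta$, every sequence of positive integer intervals, and every iteration $t$ completed within the window,

$$
F(\bar w(t))-F(w^*)\gtrsim\min\{\beta R^2,\varepsilon_Z\}.\tag{15}
$$

*Proof:* See Appendix E. ∎

By (14), $\varepsilon(T^\circ,K^\circ)\le4\varepsilon_Z$. If $\varepsilon_Z\le\beta R^2/16$, Corollary 1 therefore shows that the constant interval $\tau^\circ$, with the rate (12), matches (15) up to a constant. This holds for the average error and for the best synchronized model. Under (13), it also holds for the final model, whose loss is the objective in [1, Problem (10)].

## VI. EXAMPLES AND DISCUSSION

We evaluate the bounds analytically. Take $\varphi_i=\zeta$, $\tau\ge2$, and the weights $a_{ij}=1/\max\{d_i,d_j\}$ of [1, Eq. (6)], where $d_i$ is the degree of server $i$.

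*1) Even rings.* Here $\lambda_N=-1$, so $\alpha=1$ and the bounds of [1]–[3] give no guarantee. By Lemma 1 and Theorems 2 and 4, the worst-case $\mathrm{Err}$ has order

$$
\frac{R^2}{\gamma T}+\zeta^2h\!\left(\frac{\gamma\tau}{N^{-2}+K^{-1}}\right).
$$

*2) Balanced complete bipartite graphs.* For $N\ge4$, again $\alpha=1$, but $p=1$. The worst-case $\mathrm{Err}$ has the same order as with exact averaging.

*3) A clique with one remote server.* Attach one server to one vertex of a clique of size $n=N-1\ge3$. The eigenvalues of $A$ are $1$, $1-1/n$ and $-1/n$, and the second is simple. Its eigenvector equals $n-1$ at the remote server, $0$ at that server's neighbor, and $-1$ elsewhere. After normalization, its entries have absolute sum at most $2$. Hence $\|g_{\lambda_2}\|^2\le4\zeta^2/N$ for all $g\in\mathcal G$, and

$$
\Theta\le\zeta^2\left(h(\eta)+\frac4Nh(n\eta)\right)\le5\zeta^2\min\{\eta,\beta N\eta^2\}.
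$$

For $K\ge N$, this is smaller than the spectral estimate (6) by a factor of order $N$.

## VII. CONCLUSION

For smooth convex losses with exact gradients and uniformly bounded divergence, we determined the worst-case average error of (1) on every symmetric network and at every admissible learning rate. The result is sharp up to a constant for equal divergence bounds, and up to a logarithm otherwise. It leads to a guarantee at the deadline and to an explicit interval rule.

We do not know whether the logarithms in (9) and (10) are necessary. The lower bounds concern the update (1) with a constant learning rate. They do not apply to accelerated or gradient-tracking methods.

## APPENDIX

### A. PROOF OF THEOREM 1

Translate so that $w^*=0$, and subtract constants so that $F_i(0)=0$. Then $g^*=(\nabla F_i(0))_i\in\mathcal G$. The functions $D_i$ are nonnegative and average to $F$, and $D_i-F$ is $2\varphi_i$-Lipschitz.

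We use the following standard consequences of convexity and $\beta$-smoothness of a function $f$, for $\gamma\le1/\beta$ (see [17]).

- **(F1)** The map $x\mapsto x^+=x-\gamma\nabla f(x)$ is nonexpansive, and $|x^+-z|^2\le|x-z|^2-2\gamma(f(x^+)-f(z))$ for all $z$.
- **(F2)** $f(x-\gamma(\nabla f(x)+e))\le f(x)-\frac\gamma2|\nabla f(x)|^2+\frac\gamma2|e|^2$.
- **(F3)** If $f\ge0$, then $|\nabla f|^2\le2\beta f$ and $f(x)\le2f(y)+\beta|x-y|^2$.
- **(F4)** If $\min f=f(0)=0$, then $\nabla f(x)\cdot x\ge f(x)+|\nabla f(x)|^2/(2\beta)$.

They also apply to stacked vectors, where the gradient of $\frac1N\sum_if_i(x_i)$ is $(\nabla f_i(x_i))_i$.

Let $S=\eta(I-A+I/K)^{-1}$, whose eigenvalues are the $s_\lambda$. Put

$$
\|x\|_*^2=\langle x,S^{-1}x\rangle=\frac{\langle x,(I-A)x\rangle}{\eta}+\frac{\|x\|^2}{\sigma}.
$$

Call the rounds *long* if $\beta\eta>1$, which forces $\tau\ge2$, and *short* otherwise. For long rounds, call every eigenvalue *slow*. For short rounds, call $\lambda$ slow if $\beta s_\lambda>2$, and *fast* otherwise. Write $x=x^{\rm s}+x^{\rm f}$ for the corresponding orthogonal decomposition.

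For long rounds, $\beta s_\lambda>1/3$, so $s_\lambda\le3h(s_\lambda)$. For short rounds, a slow eigenvalue has $\lambda>1/2$ and $h(s_\lambda)=s_\lambda$. In both cases, every $g\in\mathcal G$ satisfies

$$
\langle g^{\rm s},Sg^{\rm s}\rangle\le4\Theta,\qquad \eta\|g^{\rm s}\|^2\le12\Theta,\qquad\|g^{\rm s}\|^2\le12\beta\Theta.\tag{16}
$$

Define the Huber functions $H_i(z)=\min_{a+b=z}\{\frac\beta2|a|^2+\varphi_i|b|\}$. Each is convex and nondecreasing in $|z|$. It satisfies $H_i(2z)\le4H_i(z)$, and hence $H_i(z+z')\le2H_i(z)+2H_i(z')$.

**Lemma 2.** For every stacked vector $x$, in any dimension, there is a point $c$ with $\frac1N\sum_iH_i(x_i-c)\le\|x\|_*^2+\Theta$.

*Proof:* Let $c$ minimize $\sum_i\varphi_i|x^{\rm s}_i-c|$. The optimality condition provides subgradients $g_i$ of $\varphi_i|\cdot|$ at $x_i^{\rm s}-c$ that sum to zero. Thus $g\in\mathcal G$, and

$$
\frac1N\sum_i\varphi_i|x_i^{\rm s}-c|=\langle g^{\rm s},x^{\rm s}\rangle\le\tfrac14\langle g^{\rm s},Sg^{\rm s}\rangle+\|x^{\rm s}\|_*^2\le\Theta+\|x^{\rm s}\|_*^2.
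$$

Also $\frac\beta2\|x^{\rm f}\|^2\le\|x^{\rm f}\|_*^2$. Use $a=x_i^{\rm f}$ and $b=x_i^{\rm s}-c$ in the definition of $H_i$. ∎

*A single center.* For a stacked vector $z$ and a point $c$, let $z_i-c=a_i+b_i$ be the optimal splitting in $H_i$. By (F3),

$$
F(z_i)\le2F(c+b_i)+\beta|a_i|^2,\qquad D_i(c+b_i)\le2D_i(z_i)+\beta|a_i|^2.
$$

The functions $F-D_i$ sum to zero at $c$, so $\sum_i(F-D_i)(c+b_i)\le2\sum_i\varphi_i|b_i|$. Combining these bounds gives

$$
\Delta(z)\le4D(z)+\frac6N\sum_iH_i(z_i-c).\tag{17}
$$

*Two centers.* Put $m=(x+y)/2$ and $q=(x-y)/2$. Expanding gives

$$
\langle m,(I-A)m\rangle+\langle q,(I+A)q\rangle=\tfrac12\mathcal E(x,y),\tag{18}
$$

and both terms on the left are nonnegative.

Let $J(z)=zz^{\mathsf T}/|z|$, with $J(0)=0$, and use the Frobenius norm on matrices. Then $|J(z)|=|z|$, and

$$
\min_\pm|z\pm z'|^2\le|J(z)-J(z')|^2\le2\min_\pm|z\pm z'|^2.\tag{19}
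$$

To check (19), let $a=|z|$, $b=|z'|$, and let $\theta$ be the absolute cosine of the angle between the vectors. The minimum equals $a^2+b^2-2ab\theta$, and the middle term equals $a^2+b^2-2ab\theta^2$. The right side exceeds the middle term by $(a-b)^2+2ab(1-\theta)^2$.

Let $U=\Theta+\mathcal E(x,y)/\eta+(\|x\|^2+\|y\|^2)/\sigma$. We have $\langle z,(I\pm A)z\rangle=\frac1{2N}\sum_{i,j}a_{ij}|z_i\pm z_j|^2$. Therefore (18) and (19) give $\|m\|_*^2+\|(J(q_i))_i\|_*^2\lesssim U$.

Lemma 2 supplies a center $c$ for $m$ and a matrix center $\Gamma$ for $(J(q_i))_i$. Choose $c'$ so that $J(c')$ is nearest to $\Gamma$ in the closed range of $J$. By (19), there are signs $\epsilon_i$ such that

$$
|q_i-\epsilon_ic'|\le|J(q_i)-J(c')|\le2|J(q_i)-\Gamma|.
$$

Exchange $x_i$ and $y_i$ wherever $\epsilon_i=-1$, and call the results $x'$ and $y'$. Then

$$
\frac1N\sum_i\big[H_i(x_i'-c-c')+H_i(y_i'-c+c')\big]\lesssim U.
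$$

The exchanges preserve $\Delta(x)+\Delta(y)$ and $D(x)+D(y)$. Applying (17) to $x'$ and $y'$ proves (7). ∎

### B. PROOF OF THEOREM 2

*Removing the fast displacement.* A fast eigenvalue satisfies $1-\lambda+1/K\ge\beta\eta/2\ge2/K$ by (4). Hence $\eta/(1-\lambda)\le2s_\lambda$. It also satisfies $\beta s_\lambda^2\le2h(s_\lambda)$.

For $0\le j<\tau$, define the periodic sequence

$$
u(k\tau+j)=-\sum_{\lambda\ \rm fast}\left(\frac{\eta\lambda}{1-\lambda}+\gamma j\right)g_\lambda^*.
$$

Each coefficient has absolute value at most $\sqrt{\omega_\lambda}\,\eta/(1-\lambda)$. Consequently,

$$
\beta\|u(t)\|^2\le8\Theta,\qquad\beta^2\mathcal E(u(t),u(t))\le8\zeta^2.\tag{20}
$$

The second bound uses $\mathcal E(u,u)=2\langle u,(I-A)u\rangle$ and $\beta^2\eta^2/(1-\lambda)\le2(\beta\eta)(\beta s_\lambda)\le4$. For long rounds, $u=0$.

Put $r=(g^*)^{\rm s}$, $v(t)=w(t)-u(t)$ and

$$
G_j(x)=D(x+u(j))+\langle r,x\rangle.
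$$

The sequence $u$ follows (1) with the constant gradient $(g^*)^{\rm f}$. Hence the local step at time $k\tau+j$ acts on $v$ as a gradient step on $G_j$, and synchronization acts as $v\mapsto Av$.

Let $v_k^-$ be the value of $v$ just before the synchronization at time $k\tau$. Define

$$
E_k=\|v_k^-\|^2-\|v(k\tau)\|^2=\langle v_k^-,(I-A^2)v_k^-\rangle=\mathcal E(v(k\tau),v_k^-).
$$

Let $\Psi$ be the map that applies $z\mapsto z-\gamma\nabla F(z)$ at every server.

**Lemma 3.** Fix $j$ and let $f(x)=D(x+u(j))$. Suppose $y$ arises from $x$ by at most $\tau$ steps. Suppose each is a gradient step on some $G_{j'}$ or, for long rounds, an application of $\Psi$. Then

$$
\|y-x\|^2\lesssim\eta(f(x)+\Theta),\qquad f(y)\le f(x)+C\Theta.
$$

*Proof:* Each step is a gradient step on $f$ with an error $e$. We claim that $\eta\|e\|^2\lesssim\Theta$.

For $G_{j'}$, we have $\|e\|\le\|r\|+\beta\|u(j')-u(j)\|$. The second term vanishes unless the rounds are short and $\tau\ge2$, and then it is at most $\beta\eta\zeta$. For $\Psi$, we have $\|e\|\le2\zeta$. In each case the claim follows from (6) and (16).

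Now (F2) gives the bound on $f(y)$. By (F1), $y$ lies within $C\sqrt{\eta\Theta}$ of the exact gradient trajectory of $f$ started at $x$. By (F2) and Cauchy–Schwarz, that trajectory has length at most $\sqrt{2\eta f(x)}$. ∎

*An energy inequality.* Write $\delta_t=D(w(t))$, and omit the argument $t$. By (F4),

$$
\|v-\gamma(\nabla D(w)+r)\|^2\le\|v\|^2-2\gamma\delta_t-2\gamma\langle r,v\rangle+2\gamma\langle\nabla D(w),u+\gamma r\rangle+\gamma^2\|r\|^2.
$$

By (F3), the fourth term is at most $\gamma\delta_t+2\gamma\beta\|u+\gamma r\|^2$. Also $\|v(0)\|^2\lesssim\sigma B$ by (4) and (20). Summing and using (16) and (20), we obtain for every $n\le T$

$$
\|v(n)\|^2+\gamma\sum_{t<n}\delta_t+\sum_{1\le k\le n/\tau}E_k\le C\sigma B-2\gamma\sum_{t<n}\langle r,v(t)\rangle.\tag{21}
$$

Define

$$
M=\frac1\sigma\left(\max_{n\le T}\|v(n)\|^2+\gamma\sum_{t<T}\delta_t+\sum_{k=1}^KE_k\right).
$$

*Pairing consecutive rounds.* Put $t'=t-\tau$ for $t\ge\tau$, and $t'=t$ otherwise. We claim that

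$$
\frac1T\sum_{t<T}\mathcal E(v(t),v(t'))\lesssim\eta(M+\Theta).\tag{22}
$$

The function $\sqrt{\mathcal E(x,y)}$ is a seminorm of the pair $(x,y)$, and it is at most $\|x\|+\|y\|$. So the terms with $t<\tau$ contribute at most $4\sigma M/K=4\eta M$. Now let $t=k\tau+j$ with $k\ge1$ and $0\le j<\tau$.

For short rounds, bound $\|v(t)-v(k\tau)\|$ and $\|v(t')-v_k^-\|$ by summing the step lengths. The step at time $n$ has length at most $\gamma(\sqrt{2\beta\delta_n}+\|r\|)$. Since $\beta\eta\le1$, Cauchy–Schwarz gives

$$
\mathcal E(v(t),v(t'))\lesssim E_k+\gamma\sum_{n=(k-1)\tau}^{(k+1)\tau-1}\delta_n+\eta\Theta.
$$

For long rounds, $v=w$. Every server applies the same nonexpansive map in $\Psi$, so

$$
\mathcal E(\Psi^jv(k\tau),\Psi^jv_k^-)\le E_k.
$$

Assumption 2, (F1) and (6) give $\|v(t)-\Psi^jv(k\tau)\|^2\le\eta^2\zeta^2\le9\eta\Theta$. The point $\Psi^jv_k^-$ arises from $v(t')$ by $\tau-j$ local steps and $j$ applications of $\Psi$. Lemma 3 therefore gives

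$$
\mathcal E(v(t),v(t'))\lesssim E_k+\eta\delta_{t'}+\eta\Theta.
$$

Averaging over $t$ proves (22) in both cases.

*Closing the estimate.* Let $m(t)=(v(t)+v(t'))/2$. The sum $\sum_{t<n}(v(t)-m(t))$ telescopes, and its norm is at most $\tau\sqrt{\sigma M}$. By (16), $|\langle r,m(t)\rangle|\le2\sqrt\Theta\,\|m(t)\|_*$. By (18) and (22), the time average of $\|m(t)\|_*^2$ is $\lesssim M+\Theta$. Hence

$$
\gamma\left|\sum_{t<n}\langle r,v(t)\rangle\right|\lesssim\sigma\sqrt{\Theta(M+\Theta)}+\eta\|r\|\sqrt{\sigma M}\lesssim\sigma\sqrt{\Theta(M+\Theta)}.
$$

Inserting this into (21) gives $M\lesssim B+\sqrt{\Theta(M+\Theta)}$, and therefore

$$
M\lesssim B.\tag{23}
$$

By (F3) and (20), $\Delta(w(t))\le2\Delta(v(t))+8\Theta$ and $D(v(t))\le2\delta_t+8\Theta$. Apply Theorem 1 to $(v(t),v(t'))$ and average over $t$. Each index occurs at most twice as $t'$, so (22) and (23) give (8).

*Synchronized models.* For $\tau=1$, the last assertion is immediate. For $\tau\ge2$, let $(k-1)\tau\le t<k\tau$. Applying (F2) to $F$ gives

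$$
\Delta(\tilde w(k\tau))\le\Delta(w(t))+\eta\zeta^2/2.
$$

Comparing with the $\Psi$-trajectory from $w(t)$ and using (F3) gives

$$
\Delta(\tilde w(k\tau))\le2\Delta(w(t))+\beta\eta^2\zeta^2.
$$

By convexity, synchronization does not increase $\Delta$. Thus (6) yields $\Delta(w(k\tau))\le2\Delta(w(t))+9\Theta$. Averaging over $t$ completes the proof. ∎

### C. PROOF OF THEOREM 3

We keep the notation of Appendix B, and constants may now depend on $\nu$. Since $I-A^2\succeq\nu(I-A)$, (23) gives

$$
\langle v_k^-,(I-A)v_k^-\rangle\le E_k/\nu,\qquad\|v_k^-\|_*^2\lesssim E_k/\eta+B.\tag{24}
$$

*A potential for each round.* In the round ending at time $k\tau$, let $x_{k,j}$ be the output of the gradient step on $G_j$, before any synchronization. Define

$$
\xi_{k,j}=D(x_{k,j}+u(j)),\qquad \xi_k=\frac1\tau\sum_j\xi_{k,j}+\frac{E_k}{4\eta},\qquad P_k=\frac1\tau\sum_jG_j(x_{k,j})+\frac{E_k}{4\eta}.
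$$

Lemma 3 gives

$$
\|x_{k,j}-v_k^-\|^2\lesssim\eta(\xi_{k,j}+\Theta).\tag{25}
$$

Write $\langle r,x_{k,j}\rangle=\langle r,v_k^-\rangle+\langle r,x_{k,j}-v_k^-\rangle$. Then (16), (24) and (25) give $|P_k-\xi_k|\lesssim\sqrt{\Theta(\xi_k+B)}$. For a sufficiently large constant $C_1$, it follows that

$$
b_k:=P_k+C_1B\ge\xi_k/2+B.
$$

Lemma 3, (F3) and (20) give $D(v_K^-)\lesssim b_K$. Theorem 1 with $x=y=v_K^-$, together with (24), then gives $\Delta(v_K^-)\lesssim b_K$. Hence

$$
\Delta(w(T))\le2\Delta(Av_K^-)+8\Theta\lesssim b_K,
$$

and it remains to bound $b_K$.

*Comparison with an earlier round.* Let $\bar b_m$ be the mean of $b_{K-m+1},\dots,b_K$, and let $\bar G=\frac1\tau\sum_jG_j$. Summing (F1) with $z=0$ gives $2\eta\sum_k(P_k-\bar G(0))\le\|v(0)\|^2$. Since $\bar G(0)\le4\Theta$, we obtain $\bar b_K\lesssim B$.

Now fix $1\le l<K$, and put $m=K-l$ and $z=(I+A)v_l^-/2$. By (24),

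$$
\|z-v(l\tau)\|^2=\|z-v_l^-\|^2\lesssim\eta b_l.\tag{26}
$$

At each later synchronization,

$$
\|Av_k^--z\|^2-\|v_k^--z\|^2=-E_k+\langle v_k^-,(I-A^2)v_l^-\rangle\le\frac{E_l-E_k}2.
$$

Sum this inequality and (F1) over the last $m$ rounds. Using (26), we get

$$
\bar b_m\le\left(1+\frac Cm\right)b_l+\epsilon_l,\qquad \epsilon_l=\frac1\tau\sum_j\big(G_j(z)-G_j(x_{l,j})\big).\tag{27}
$$

*First bound on $\epsilon_l$.* Write $G_j(x)=\frac1N\sum_if_i(x_i)$, where $f_i(\cdot)=D_i(\cdot+u_i(j))+r_i\cdot(\cdot)$. Put $y=v_l^-$. Convexity and the symmetry of $A$ give

$$
G_j(Ay)-G_j(y)\le\frac1{2N}\sum_{i,i'}a_{ii'}\big[(f_i-f_{i'})(y_{i'})-(f_i-f_{i'})(y_i)\big].
$$

The Lipschitz constant of $f_i-f_{i'}$ is at most

$$
2\varphi_i+2\varphi_{i'}+|r_i|+|r_{i'}|+\beta|u_i(j)-u_{i'}(j)|.
$$

By Cauchy–Schwarz, $\|r\|\le\zeta$, (20) and (24), the preceding sum is $\lesssim\zeta\sqrt{\eta b_l}$. Since $z$ is the midpoint of $y$ and $Ay$, the same upper bound holds for $G_j(z)-G_j(y)$.

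The steps from $x_{l,j}$ to $y$ are gradient steps on $G_j$ with errors at most $\beta\|u(j')-u(j)\|\le\zeta$. So (F2) gives $G_j(y)\le G_j(x_{l,j})+\eta\zeta^2/2$. Therefore

$$
\epsilon_l\le C\big(\zeta\sqrt{\eta b_l}+\eta\zeta^2\big).\tag{28}
$$

*Second bound on $\epsilon_l$.* Suppose $\beta\eta\le1$. By (25) and (26), the mean over $j$ of $\|z-x_{l,j}\|^2$ is $\lesssim\eta b_l$. By (F3) and (16), the mean of $\|\nabla G_j(x_{l,j})\|^2$ is $\lesssim\beta b_l$. Smoothness then gives

$$
\epsilon_l\le C\sqrt{\beta\eta}\,b_l.\tag{29}
$$

*The suffix recursion.* Combining (27) with either bound yields

$$
\sqrt{\bar b_m}\le(1+\theta_m)\sqrt{b_{K-m}}+\chi.
$$

With (28), take $\theta_m=C/m$ and $\chi=C\zeta\sqrt\eta$. If $\beta\eta\ell^2\le1$, use (29) instead, with $\theta_m=C/m+C/\ell$ and $\chi=0$. In both cases, $\sum_{m<K}\theta_m/(m+1)\lesssim1$.

By concavity of the square root,

$$
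\sqrt{\bar b_{m+1}}\ge\frac{m\sqrt{\bar b_m}+\sqrt{b_{K-m}}}{m+1}\ge\left(1-\frac{\theta_m}{(1+\theta_m)(m+1)}\right)\sqrt{\bar b_m}-\frac{\chi}{m+1}.
$$

The factors lie in $[1/2,1]$. Their product is at least $\exp(-2\sum_m\theta_m/(m+1))\gtrsim1$. Iterating gives $b_K=\bar b_1\lesssim\bar b_K+\chi^2\ell^2$, which proves both assertions. ∎

### D. PROOF OF THEOREM 4

*The optimization term.* Add to every loss the term $y^2/(4\sigma)$ in a separate coordinate $y$, started at $R$. Then $y(t)=(1-\frac1{2T})^tR\ge R/2$ for $t\le T$. This coordinate contributes at least $R^2/(16\sigma)$ to $\mathrm{Err}$. The remaining coordinates will start at their minimizer $0$.

*Quadratic losses.* Let $g$ attain the maximum in (5), and put $\kappa_0=\frac14\min\{\beta,1/\eta\}$. Since $s_\lambda\ge\eta/3$,

$$
h(s_\lambda)\le12\min\{s_\lambda,\kappa_0s_\lambda^2\}.\tag{30}
$$

For $0<\kappa\le\kappa_0$, take $F_i(x)=\frac\kappa2|x|^2+g_i\cdot x$. We show that

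$$
\mathrm{Err}\gtrsim\sum_\lambda\omega_\lambda\frac{\kappa s_\lambda^2}{(1+\kappa s_\lambda)^2}\|g_\lambda\|^2.\tag{31}
$$

The iterates are $w(t)=-\sum_\lambda c_\lambda(t)g_\lambda$, and $\Delta(w(t))=\frac\kappa2\|w(t)\|^2$. A local step maps $c_\lambda$ to $(1-\gamma\kappa)c_\lambda+\gamma$, and synchronization multiplies it by $\lambda$.

Put $q=(1-\gamma\kappa)^\tau\ge1-\kappa\eta\ge3/4$ and $b=(1-q)/\kappa\in[3\eta/4,\eta]$. Then

$$
c_\lambda(k\tau)=\lambda b\sum_{j<k}(\lambda q)^j.
$$

There are three cases.

1. Suppose $\lambda\ge1/2$ and $K\ge2$. For $x\in[0,1]$, we have $\sum_{j<k}x^j\ge(1/k+1-x)^{-1}$. Take $k\ge\lfloor K/2\rfloor\ge K/3$ and $k\tau\le t<(k+1)\tau$. Then
$$c_\lambda(t)\ge qc_\lambda(k\tau)\gtrsim\frac{\eta}{3/K+1-\lambda+\kappa\eta}\ge\frac{s_\lambda}{3+\kappa s_\lambda}.$$
This covers at least half of the iterations.

2. Suppose case 1 fails and $\tau\ge2$. Then $s_\lambda\le2\eta$, and $c_\lambda(t)\le2\eta$ for $t<T$. Each local step therefore increases $c_\lambda$ by at least $\gamma/2$. Its mean square over a round is at least $\gamma^2(\tau^2-1)/48\gtrsim s_\lambda^2$.

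3. Suppose case 1 fails and $\tau=1$. Then $s_\lambda\le2\gamma$ and $|c_\lambda(t+1)|+|c_\lambda(t)|\ge|\lambda|\gamma$. Since $T\ge4$, the mean square of $c_\lambda$ is $\gtrsim\lambda^2s_\lambda^2$.

This proves (31).

Now consider $\kappa=2^{-j}\kappa_0$ for $0\le j\le\lceil\log_2K\rceil$. We have $\kappa_0s_\lambda\le K/4$. So for each $\lambda$, either $\kappa_0s_\lambda\le1$, or one of these values has $\kappa s_\lambda\in(1/2,1]$. By (30), the right sides of (31) for these values sum to $\gtrsim\Theta$. One of them is therefore $\gtrsim\Theta/\ell$, which proves (10).

*Equal divergence bounds.* Put $x_\lambda=\kappa_0s_\lambda$ and $m=192$. If the eigenvalues with $x_\lambda\le m$ contribute at least $\Theta/2$ to (5), then (31) with $\kappa=\kappa_0$ gives $\mathrm{Err}\gtrsim\Theta$. Otherwise, define

$$
\hat g=A\left(I+\frac m{\kappa_0}S^{-1}\right)^{-1}g=\sum_\lambda\frac{\lambda x_\lambda}{x_\lambda+m}g_\lambda,\qquad z=-\sum_{x_\lambda>m}s_\lambda\hat g_\lambda.
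$$

Expanding the inverse as a power series in $A$ shows that it is nonnegative, with row sums at most $1$. Since the $\varphi_i$ are equal, $\hat g\in\mathcal G$.

We have $(x/(x+m))^2\le\min\{x,x^2\}/m$ and $\lambda^2\le\omega_\lambda$. Moreover, $x_\lambda>m$ implies $\lambda>3/4$ and $h(s_\lambda)=s_\lambda$. These facts give

$$
\frac{\|\hat g\|^2}{\beta}\le\frac\Theta{192},\qquad \frac\Theta{16}\le a:=\|z\|_*^2=-\langle\hat g,z\rangle\le\Theta.\tag{32}
$$

Let $H$ be the common Huber function, averaged over the servers when applied to a stacked vector. Let $c$ be the center that Lemma 2 gives for $z$. Since $\sum_iz_i=0$, Jensen's inequality gives $H(c)\le H(z-c)$. Hence $H(z)\le4H(z-c)\le8\Theta$.

Take $F_i(x)=\hat g_i\cdot x+\epsilon H(x)$ with $\epsilon=1/1024$, and let $\Phi(x)=\frac1N\sum_iF_i(x_i)$. Then $\Phi(z)\le-a+\Theta/128$. The definition of $H$ and (F3) give

$$
\langle\hat g,w\rangle\ge-H(w)-\frac{\|\hat g\|^2}{2\beta},\qquad \frac\gamma2\|\nabla\Phi(w)\|^2\le\frac{\|\hat g\|^2}\beta+\epsilon H(w).
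$$

By convexity and (32), a local step increases $\|w-z\|^2$ by at most

$$
2\gamma\left(\Phi(z)-\Phi(w)+\frac\gamma2\|\nabla\Phi(w)\|^2\right)\le2\gamma\left(H(w)-a+\frac\Theta{64}\right).
$$

The vector $z$ involves only positive eigenvalues. Completing the square in each eigenspace gives

$$
\|Ay-z\|^2-\|y-z\|^2=-\langle y,(I-A^2)y\rangle+2\langle y,(I-A)z\rangle\le\langle z,(I-A)z\rangle.
$$

Sum over the run, and use $\|z\|^2+K\langle z,(I-A)z\rangle=\sigma a$. We obtain

$$
\frac1T\sum_{t<T}H(w(t))\ge\frac a2-\frac\Theta{64}\ge\frac\Theta{64}.
$$

Since $F=\epsilon H$, this gives $\mathrm{Err}\gtrsim\Theta$.

*Lipschitz versions.* In the quadratic instance, induction gives $|w_i(t)|\le\max_j\varphi_j/\kappa$. The separate coordinate stays in $[0,R]$. Continuing each quadratic linearly in the radius beyond these ranges leaves the iterates unchanged and gives the stated Lipschitz constant. The Huber losses need no modification. ∎

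### E. PROOF OF THEOREM 5

We construct an instance with initial distance $\sqrt2R$. Replacing $R$ by $R/\sqrt2$ changes only constants. Any run within the window has at most $Z/L$ steps and at most $Z/(L+Y)$ synchronizations. Put

$$
Q=1+\frac{pZ}{L+Y},\qquad a=\frac\zeta4,\qquad\mu=\frac{\beta L}{2Z},
$$

$$
\theta_1=(10Q)^{-1/2},\qquad\theta_2=\left(\frac a{5\beta RQ}\right)^{1/3},\qquad\theta=\min\{1,\max\{\theta_1,\theta_2\}\}.
$$

Define $\psi$ by $\psi(0)=0$ and $\psi'(r)=\min\{a,\beta\max\{r,0\}/2\}$. With the vectors $e_i$ of Lemma 1, take

$$
F_i(x,y,y')=-a\,e_i\cdot x+\psi(\theta y-e_i\cdot x)+\frac\mu2y'^2.
$$

These losses are convex and $\beta$-smooth. Their divergence is at most $a+2\sqrt2a\le\zeta$. The linear terms cancel in $F$, so $F\ge0=F(0)$.

Start every server at $(0,R,R)$. The last coordinate stays at least $R(1-\gamma\mu Z/L)\ge R/2$, so it contributes $\gtrsim\beta R^2L/Z$ to the loss.

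In the other coordinates, server $i$ always holds $(ce_i,y)$, with common scalars $c\ge0$ and $y\le R$. A local step acts as

$$
(c,y)\mapsto\big(c+\gamma a+\gamma\psi'(\theta y-c),\ \ y-\gamma\theta\psi'(\theta y-c)\big).
$$

A synchronization multiplies $c$ by $\lambda_2=1-p$ and leaves $y$ unchanged.

Put $b=\theta R$, and call a step *active* if it starts with $c<b$. Only active steps change $y$, and each lowers it by at most $\gamma\theta\min\{a,\beta b/2\}$. We show that $y\ge R/2$ throughout.

*Case $\gamma a\ge2b$.* After any step, $c\ge2b$. Since $\lambda_2\ge1/2$, a following synchronization leaves $c\ge b$. Only the first step is active, and it lowers $y$ by at most $\theta b/2\le R/2$.

*Case $\gamma a<2b$.* An active step ends with $c<5b$, so it raises $\min\{c,5b\}$ by at least $\gamma a$. Other steps do not lower this quantity, and each synchronization lowers it by at most $5bp$. There are therefore at most $5bQ/(\gamma a)$ active steps. The total decrease of $y$ is at most

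$$
5\theta^2RQ\min\left\{1,\frac{\beta\theta R}{2a}\right\}\le\frac R2,
$$

because $\theta\le\theta_1$ or $\theta\le\theta_2$.

The network average has $x=0$. Hence these coordinates contribute at least

$$
\psi(\theta R/2)\gtrsim\min\{a\theta R,\beta\theta^2R^2\}\gtrsim\min\left\{\frac{\zeta R}{\sqrt Q},\ \beta R^2,\ \frac{(\beta\zeta^2R^4)^{1/3}}{Q^{2/3}}\right\}.
$$

Adding the contribution of $y'$ proves (15). The instance depends on neither $\gamma$ nor the intervals, so the bound also holds when the intervals are chosen adaptively. ∎

## REFERENCES

[1] Q. Chen, W. Yu, X. Lyu, Z. Jia, G. Nan, and Q. Cui, "Topology-driven synchronization interval optimization for latency-constrained geo-decentralized federated learning," *IEEE Open J. Commun. Soc.*, 2024.

[2] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich, "A unified theory of decentralized SGD with changing topology and local updates," in *Proc. ICML*, 2020.

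[3] Y. Takezawa, A. Koloskova, and S. U. Stich, "Improved convergence analysis of topology dependence in decentralized SGD," 2026, arXiv:2606.09154.

[4] S. Wang et al., "Adaptive federated learning in resource constrained edge computing systems," *IEEE J. Sel. Areas Commun.*, vol. 37, no. 6, pp. 1205–1221, 2019.

[5] B. Woodworth, K. K. Patel, and N. Srebro, "Minibatch vs local SGD for heterogeneous distributed learning," in *Proc. NeurIPS*, 2020.

[6] K. K. Patel, R. Islamov, S. U. Stich, A. Lucchi, E. Gorbunov, and L. Wang, "What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity," 2026, arXiv:2607.14731.

[7] M. Glasgow, H. Yuan, and T. Ma, "Sharp bounds for federated averaging (local SGD) and continuous perspective," in *Proc. AISTATS*, 2022.

[8] G. Neglia, C. Xu, D. Towsley, and G. Calbi, "Decentralized gradient methods: Does topology matter?" 2020, arXiv:2002.12688.

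[9] B. Le Bars, A. Bellet, M. Tommasi, E. Lavoie, and A.-M. Kermarrec, "Refined convergence and topology learning for decentralized SGD with heterogeneous data," 2022, arXiv:2204.04452.

[10] T. Vogels, H. Hendrikx, and M. Jaggi, "Beyond spectral gap (extended): The role of the topology in decentralized learning," 2023, arXiv:2301.02151.

[11] L. Versini, P. Mangold, and A. Dieuleveut, "Tight analysis of decentralized SGD: A Markov chain perspective," 2026, arXiv:2601.07021.

[12] E. G. Larsson and N. Michelusi, "Unified analysis of decentralized gradient descent: A contraction mapping framework," 2025, arXiv:2503.14353.

[13] K. Yuan, Q. Ling, and W. Yin, "On the convergence of decentralized gradient descent," *SIAM J. Optim.*, vol. 26, no. 3, pp. 1835–1854, 2016.

[14] O. Shamir and T. Zhang, "Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes," in *Proc. ICML*, 2013.

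[15] R. Balan and D. Zou, "On Lipschitz analysis and Lipschitz synthesis for the phase retrieval problem," *Linear Algebra Appl.*, 2016.

[16] J. Cahill, J. W. Iverson, and D. G. Mixon, "Towards a bilipschitz invariant theory," *Appl. Comput. Harmon. Anal.*, 2024.

[17] S. Bubeck, "Convex optimization: Algorithms and complexity," *Found. Trends Mach. Learn.*, vol. 8, no. 3–4, pp. 231–357, 2015.
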